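\documentclass[11pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb, amsthm, amsmath, mathtools, enumitem, hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\ac}{\mathrm{a}}
\newcommand{\sg}{\mathrm{s}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator*{\maximize}{maximize}

\title{\textbf{Continuum Limits of Wasserstein Probability Flows\\ and the Recovery of Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

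\begin{document}
\maketitle

\noindent\textbf{Abstract:} The Wasserstein Probability Flow method fits a moving discrete distribution to one observation per period by solving a network-flow problem. We determine what this flow converges to when the underlying distribution drifts. The observations are independent, with a continuous positive density on a compact convex set, and the penalty parameter is proportional to their number. For Wasserstein distances of every order, we show that the estimated distributions and the optimal flux approach the solutions of a deterministic concave problem. With Euclidean distances of order two or infinity we find this problem in closed form. In these two cases maximum likelihood is consistent only if the distribution is stationary. However, if the drift is generated by a gradient velocity field, then the flow recovers both the distributions and this field as the sample size grows and then the ratio of penalty parameter to sample size tends to zero. No smoothing of the observations is needed.

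\section{Introduction}
A decision maker facing a changing environment often sees just one observation in each period. There are then two things to be learned from the data: where the underlying distribution is, and how it is moving. In this paper we ask how much of each is recovered by maximum likelihood.

The usual way to deal with drift is to discard or discount old observations, and there are strong guarantees for doing so \cite{HW,MU}. Such methods produce a distribution for each period, but they do not say how probability passes from one period to the next.

Anderson and Keehan \cite{AK} propose a different approach, the \emph{Wasserstein Probability Flow} (WPF) method. For observations $\hxi_1,\ldots,\hxi_T\in\R^m$, it is the case $p=1$ of the problem
\begin{equation}\label{WPF}\tag{WPF$_p$}
\maximize_{\Prob_1,\ldots,\Prob_T}\quad \sum_{t=1}^T\log\Prob_t(\{\hxi_t\})-\sum_{t=1}^{T-1}\bigl(\lambda W_p(\Prob_t,\Prob_{t+1})\bigr)^p ,
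\end{equation}
where $W_p$ is the Wasserstein distance of order $p$. For $p=\infty$ we read the penalty as the constraint $W_\infty(\Prob_t,\Prob_{t+1})\le1/\lambda$, which gives the nonparametric maximum-likelihood estimator under a speed limit. They reduce the case $p=1$ to a flow on a network whose nodes are the observations, study the structure of its solutions, and report good numerical performance. They do not address what is being estimated in large samples, or whether the flow has any relation to the true motion.

Standard likelihood theory does not help here. The likelihood in \eqref{WPF} is built from point masses, so a true distribution with a density has likelihood zero. An optimal solution must keep moving small amounts of mass onto new observations, and this local movement competes with the movement needed to follow the drift.

We study the regime in which the two kinds of movement are of the same order. Observation $t$ has density $\rho(t/T,\cdot)$, with $\rho$ continuous and positive on a compact convex set, and $\lambda=\kappa T$. For smooth $\rho$ the true shift per period is then of order $1/\lambda$, the size suggested by the shift likelihood $\exp(-\lambda W_1)$ of \cite{AK}. We describe a solution by its mass $\sigma$ and flux $j$ in space and rescaled time $s=t/T$, so that $\partial_s\sigma+\operatorname{div}j=0$. We show that this pair approaches the set of maximizers of a deterministic functional. On pairs with densities, and up to an additive constant, the functional is
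\begin{alignat*}{2}
&\frac1{m+1}\iint\rho\log\sigma-\iint\rho\,\ell(j/\rho)&&\text{if }p=1,\\
&\frac{m+2}{2m+2}\iint\rho\log\sigma-\kappa^2\iint\frac{|j|^2}{\sigma}\qquad&&\text{if }p=2,\\
&\iint\rho\log\sqrt{\sigma^2-\kappa^2|j|^2}&&\text{if }p=\infty.
\end{alignat*}
The first line holds for any norm, with a convex function $\ell$ defined by a local problem. The other two are for the Euclidean norm, and contain no unknown quantities. The second is a variational mean-field game \cite{LL} with the kinetic energy of Benamou and Brenier \cite{BB}. The third shows that a speed limit makes all motion costly, however far below the limit it is.

Recovering motion from unpaired samples is the subject of trajectory inference. Lavenant et al.\ \cite{LZKS} prove the consistency of a transport-penalised estimator in an iterated limit, and Yao et al.\ \cite{YNCY} study a related estimator of the evolving density. Kinetic-energy penalties are also used in dynamic tomography \cite{SSW}, where Mauritz and Wirth \cite{MW} obtain a variational limit. These likelihoods see the observations through a kernel or a detector. There is no such smoothing in \eqref{WPF}, so the spacing of individual observations affects the limit, as the coefficients above show.

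Our problem can also be seen as the homogenization of a random network flow. The closest results we know are those of Gladbach, Maas and Portinale \cite{GMP} and Gladbach and Kopfer \cite{GK}. They treat undirected graphs with bounded gaps and bounded edge lengths, which excludes Poisson points, and their limits are in general not explicit. Our network is directed and locally Poisson, and its objective is singular at zero flow. Abrams and Kenyon \cite{AbK} obtain a scaling limit for a logarithmic objective on the square lattice, and when $m=1$ our third functional has the form of theirs.

We borrow two ideas. From Aldous \cite{Al} we take the device of fixing the entry and exit points of the flow through a block and applying a concentration inequality. From last-passage percolation \cite{AD,BCK,BoB} we take the use of volume-preserving symmetries of the Poisson process to identify a limit. The local solutions are joined by averaging them against the dual variables of the network problem.

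The paper has three main results, all under the sampling model above.
\begin{enumerate}[label=(\roman*)]
\item For every $p\in[1,\infty]$ and every norm, and so in particular for the original WPF method, we identify the limit of the optimal value and the problem solved by all limits of optimal flows (Theorem~\ref{thm:limit}). For $p=2$ and $p=\infty$ with the Euclidean norm we compute this problem (Theorem~\ref{thm:forms}).
\item In these two cases the method is inconsistent for every nonstationary $\rho$ and every fixed $\kappa$. For $p=1$ it is inconsistent if the drift per period exceeds $m/((m+1)\lambda)$ on average over some fixed fraction of the horizon (Theorem~\ref{thm:bias}).
\item In the same two cases, if $\rho$ is transported by the gradient of a continuously differentiable potential, the limiting distributions are within $O(\kappa)$ of the truth in every period, including the last, and the limiting flux is within $O(\kappa^{1/2})$ of the true flux (Theorem~\ref{thm:recovery}).
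\end{enumerate}

Section~\ref{sec:model} sets out the model and Section~\ref{sec:network} its network form. Section~\ref{sec:cells} analyses the local problem, and Section~\ref{sec:limit} passes to the limit. The statistical consequences are drawn in Section~\ref{sec:stat}, and Section~\ref{sec:discussion} discusses what remains open.

\section{Model}\label{sec:model}
We begin with the assumptions, which are in force throughout. Let $\Xi\subset\R^m$ be compact and convex with nonempty interior. Problem \eqref{WPF} is posed over distributions on $\Xi$, with $p\in[1,\infty]$ and with $W_p$ defined from a norm $\|\cdot\|$. We take $b^\infty$ to be $0$ for $b\le1$ and $\infty$ for $b>1$. The Euclidean norm is $|\cdot|$. Put $n=m+1$ and $\Omega=[0,1]\times\Xi$, write points of $\R^n$ as $z=(s,x)$, and let $e=(1,0)$ be the time direction.

The function $\rho$ is continuous and positive on $\Omega$ and zero elsewhere, and $\rho_s=\rho(s,\cdot)$ is a probability density for each $s\in[0,1]$. For each $T$ the observations are independent, and $\hxi_t$ has density $\rho_{t/T}$. We also call $z_t=(t/T,\hxi_t)$ an observation. Finally, $\lambda=\kappa T$ for a fixed $\kappa>0$.

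The cost of a displacement in time and space is
\[
c(s,x)=s\,\|\kappa x/s\|^p\qquad\text{for }s>0 .
\]
We set $c(0)=0$, and $c(0,x)=\kappa\|x\|$ if $p=1$; in all other cases $c=\infty$. Then $c$ is nonnegative, convex, lower semicontinuous and positively homogeneous. In particular it is subadditive. It is continuous on $K$, the interior of $\{c<\infty\}$, which is an open convex cone containing $e$. A \emph{chain} is a finite sequence $\gamma=(y_0,\ldots,y_k)$ in $\R^n$ whose cost $c(\gamma)=\sum_i c(y_i-y_{i-1})$ is finite. The cost of a measure on chains is the integral of $c(\gamma)$.

A \emph{flow} is a probability measure $Q$ on $\Xi^T$. We identify $(x_1,\ldots,x_T)$ with the polygonal path through the points $(t/T,x_t)$, continued indefinitely at both ends parallel to $e$. Its cost is $T^{-1}\sum_t\|\lambda(x_{t+1}-x_t)\|^p$. With $q_t=Q(x_t=\hxi_t)$, define
\[
\cL_T(Q)=\frac1T\sum_{t=1}^T\log\bigl(T^{m/n}q_t\bigr)-c(Q).
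\]
Gluing optimal couplings, as in \cite[Section~2]{AK}, shows that the solutions of \eqref{WPF} are exactly the sequences of marginals of the flows that maximize $\cL_T$. We call these flows \emph{optimal}.

\subsection*{Fluxes}
The \emph{flux} of $Q$ is the $\R^n$-valued measure $J_Q$ for which $\int\eta\cdot dJ_Q$ is the expected line integral of the vector field $\eta$ along a path. It belongs to the set $\cA$ of locally finite vector measures $J=(\sigma,j)$ on $\R\times\Xi$ such that
\begin{itemize}[itemsep=0pt]
\item $\sigma$ is nonnegative and its time marginal is Lebesgue measure,
\item $j$ is supported in $\Omega$, and
\item $\partial_s\sigma+\operatorname{div}j=0$ as distributions on $\R^n$.
\end{itemize}
We give $\cA$ the weak topology defined by continuous test functions of compact support, and write $\sigma=\sigma_s\,ds$. For the flux of $Q$ we have $\sigma_{t/T}=\Prob_t$, and $\sigma_s=\Prob_T$ for all $s>1$. Thus convergence of fluxes includes convergence of the terminal distributions.

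For a vector measure $J$ put $c(J)=\int c(dJ/d|J|)\,d|J|$. This is lower semicontinuous, and $c(J_Q)\le c(Q)$ by Jensen's inequality. We will also use the tilted costs
\[
g_\eta(z)=c(z)+\eta\cdot z,\qquad \theta(\eta)=\min_{|z|=1}g_\eta(z),\qquad \cH=\{\eta\in\R^n:\theta(\eta)>0\}.
\]
The set $\cH$ is open and convex, it contains $e$, and its closure is $\{\eta:g_\eta\ge0\}$. For $J\in\cA$ we have $\theta(e)|J|(\Omega)\le1+c(J)$, so each set $\cA_M=\{J\in\cA:c(J)\le M\}$ is compact.

\section{Network-Flow Reformulation}\label{sec:network}
The reduction in \cite{AK} uses the triangle inequality, and so is stated for $p=1$. It extends to every order once the cost of an arc is allowed to depend on its duration.

\begin{proposition}\label{prop:network}
An optimal flow exists, and can be found by optimizing over probability distributions on nonempty chains of distinct observations. This is a unit flow in an acyclic network, with a logarithmic reward at each node and with cost $(k-i)\|\lambda(\hxi_k-\hxi_i)/(k-i)\|^p$ on the arc from $i$ to $k>i$.
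\end{proposition}

\begin{proof}
Replace each path by the chain of observations that it visits, or by $(z_1)$ if it visits none. No $q_t$ decreases, and by subadditivity the cost does not increase. Conversely, a chain of observations can be interpolated linearly, and held constant before its first point and after its last. This gives a path in $\Xi$ of the same cost. The reduced problem maximizes an upper semicontinuous function on a simplex, and chains with one element show that its value is finite. The arc cost is $Tc(z_k-z_i)$.
\end{proof}

Part (a) of the next result is the path condition of \cite[Lemma~2]{AK}. We convert it into a potential defined on all of $\R^n$.

\begin{lemma}\label{lem:dual}
Let $Q$ be optimal, and put $w_t=1/(Tq_t)$ and $\mu=1-c(Q)$.
\begin{enumerate}[label=(\alph*)]
\item Every chain $\gamma$ of distinct observations has $\sum_{z_t\in\gamma}w_t-c(\gamma)\le\mu$. In particular, $c(Q)<1$ and $1/T\le q_t\le1$.
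\item There is a Borel function $u:\R^n\to[0,\mu]$, vanishing for $s<0$, such that
\begin{equation}\label{eq:potential}
w_{t_1}+\cdots+w_{t_k}-c(\gamma)\le u(y')-u(y)
\end{equation}
for every chain $\gamma=(y,z_{t_1},\ldots,z_{t_k},y')$ with distinct $t_i$, provided that $k=0$ or the time coordinate of $y$ is not a multiple of $1/T$.
\item The distributional gradient $\nabla u$ is a measure, and its total variation on any bounded set is bounded independently of $T$ and the data. Moreover, $\int V\cdot d\nabla u\ge-\int c(V)\,dz$ for every continuous vector field $V$ of compact support.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), move a fraction $\eps$ of $Q$ to the path interpolating $\gamma$, and differentiate $\cL_T$ at $\eps=0$. Chains with one element then give $0<w_t\le\mu\le1$.

For (b), let $u(z)$ be the larger of $0$ and the maximum of $\sum_iw_{t_i}-c(z_{t_1},\ldots,z_{t_k},z)$ over chains that run through distinct observations and end at $z$. By (a), $u\le\mu$. If $u(y)=0$ then \eqref{eq:potential} holds because $c\ge0$. Otherwise, join a chain attaining $u(y)$ to $\gamma$ and delete $y$. The condition on $y$ ensures that no observation is repeated, and subadditivity gives \eqref{eq:potential}.

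The case $k=0$ shows that the distribution $z\cdot\nabla u+c(z)$ is nonnegative whenever $c(z)<\infty$. It is therefore a measure, and testing it against a cutoff function bounds its mass on bounded sets, since $0\le u\le1$. As $K$ contains a basis, the first part of (c) follows. Any mollification $\tilde u$ of $u$ satisfies $V\cdot\nabla\tilde u\ge-c(V)$ pointwise, and passing to the limit gives the second part.
\end{proof}

\section{Analysis of Cells}\label{sec:cells}
At the scale of their spacing the observations resemble a Poisson process. In this section we find how much likelihood, net of cost, a given flux can collect from such a process.

\subsection{The Effective Likelihood}
A \emph{cell} is a pair $(B,\beta)$. Here $B\subset\R^n$ is a compact convex set of unit volume, and $\beta$ is a finitely supported measure on pairs $(y,y')$ with $c(y'-y)<\infty$, which we think of as entry and exit points. We require that $\beta$ gives positive mass to a \emph{covering pair} $(y_-,y_+)$, meaning that $B-y_-\subset K$ and $y_+-B\subset K$. We usually denote the cell by $\beta$. Its flux is $J(\beta)=\int(y'-y)\,d\beta$.

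Let $X\subset B$ be finite. A \emph{routing} is a measure $R$ on chains $(y,y_1,\ldots,y_k,y')$, with $k\ge0$ and distinct $y_i\in X$, under which $(y,y')$ has marginal $\beta$. Write $R(z)$ for the mass of chains with $z$ among their intermediate points, and for real $N\ge2$ put
\[
G_N(\beta;X)=\max_R\ \frac1N\sum_{z\in X}\log\bigl(N^{m/n}R(z)\bigr)-c(R),\qquad
\varphi(\beta)=\limsup_{N\to\infty}\E\,G_N(\beta;\Pi_N),
\]
where $\Pi_N$ is a Poisson process of intensity $N$ on $B$. We call a function of $X$ \emph{regular} if it is bounded in absolute value by a multiple of $1+(\#X)^2$ and, for each value of $\#X$, is continuous at almost every position of the points.

\begin{lemma}\label{lem:cell}
For every cell $\beta$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $G_N(\beta;\cdot)$ is regular, and the variance of $G_N(\beta;\Pi_N)$ tends to $0$ as $N\to\infty$.
\item $\varphi(\beta)>-\infty$.
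\item $\varphi(\beta)\le\eta\cdot J(\beta)+C_0-\log\theta(\eta)$ for all $\eta\in\cH$, where $C_0$ depends only on $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the constants $C$ may depend on the cell.

(a) Let $z\in B\setminus X$. Deleting $z$ from every chain turns a routing for $X\cup\{z\}$ into one for $X$ at no extra cost, and $R(z)$ is at most the mass of $\beta$. In the other direction, let $R_z$ send the covering pair through $z$ and join all other pairs directly. Its cost is at most $C$. Mixing an optimal routing for $X$ with $R_z$, in proportions $1-1/N$ and $1/N$, gives a routing for $X\cup\{z\}$. Together these show that
\[
|G_N(\beta;X\cup\{z\})-G_N(\beta;X)|\le\frac CN\Bigl(\log N+\frac{\#X}N\Bigr).
\]
This gives the quadratic bound. The Poisson Poincar\'e inequality \cite[Theorem~18.7]{LP} states that $\operatorname{Var}f(\Pi_N)\le N\int_B\E\bigl(f(\Pi_N\cup\{z\})-f(\Pi_N)\bigr)^2dz$, so the variance is $O(N^{-1}\log^2N)$. For almost every $X$, no difference between a point of $X$ and another point of $X$, an entry point or an exit point lies on $\pm\partial K$. Near such an $X$ the set of chains is constant and their costs are continuous, so $G_N$ is continuous.

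(b) Put $h=N^{-1/n}$, and fix an integer $L$ with $Le+[-1,1]^n\subset K$. Divide $\R^n$ into grid cubes of side $h$, and put two cubes in the same class if they differ by a multiple of $Lhe$. At most $Ch^{-m}$ classes meet $B$. Share the mass of the covering pair equally among them. Each share goes from $y_-$ to $y_+$, visiting in order a uniformly chosen point of $X$ in each occupied cube of its class. All other pairs are joined directly. There are at most $C/h$ steps between cubes, each of cost at most $Ch$, so $c(R)\le C$. Also $R(z)\ge h^m/(Ck(z))$, where $k(z)$ counts the points in the cube of $z$. The Mecke formula \cite[Theorem~4.1]{LP} gives $\E N^{-1}\sum_{z\in\Pi_N}\log k(z)\le\log2$. Hence $\E G_N\ge-C$.

(c) Write $\theta=\theta(\eta)$, and let $d(z)$ be the smaller of $h$ and the distance from $z$ to the rest of $X$. The sum of $d(z)$ over the intermediate points of a chain is at most $h$ plus its Euclidean length. Hence $\theta\sum_zd(z)R(z)\le C\theta h+c(R)+\eta\cdot J(\beta)$. Applying $\log b\le b$ with $b=N\theta d(z)R(z)$ gives
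\[
G_N(\beta;X)\le C\theta h+\eta\cdot J(\beta)+\frac1N\sum_{z\in X}\log\frac{h}{\theta d(z)} .
\]
The probability that $\Pi_N$ has a point within distance $bh$ of a given location is at most $\omega_nb^n$, where $\omega_n$ is the volume of the unit ball. By the Mecke formula the last term has mean at most $\omega_n/n-\log\theta$.
\end{proof}

The \emph{effective likelihood} $\Phi:\R^n\to[-\infty,\infty)$ is the smallest upper semicontinuous concave function with $\Phi(J(\beta))\ge\varphi(\beta)$ for all cells. Write $J=J^\ac dz+J^\sg$ for the Lebesgue decomposition of $J\in\cA$, with $J^\ac=(\sigma^\ac,j^\ac)$. Our limiting objective is
\begin{equation}\label{eq:F}
\cF(J)=\int_\Omega\rho\,\Phi(J^\ac/\rho)\,dz-c(J^\sg).
\end{equation}
To describe it in dual terms, put
\[
a(\eta)=\sup_\beta\bigl\{\varphi(\beta)-\eta\cdot J(\beta)\bigr\},\qquad F(r,z)=\inf_{\eta\in\cH}\bigl\{\eta\cdot z+ra(\eta)\bigr\}\quad(r\ge0).
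\]
By Lemma~\ref{lem:cell} the convex function $a$ is finite on $\cH$, and hence locally Lipschitz there. The function $F$ is concave and positively homogeneous, and hence superadditive.

\begin{lemma}\label{lem:convex}
\begin{enumerate}[label=(\alph*)]
\item $\Phi$ is finite and continuous on $K$. For $z\in K$, the value $\Phi(z)$ is the supremum of $\sum_k\pi_k\varphi(\beta_k)$ over finite convex combinations with $\sum_k\pi_kJ(\beta_k)=z$.
\item $F(r,z)=r\Phi(z/r)$ for $r>0$, and $F(0,z)=-c(z)$. Also $F(r,z)\le\frac12(e\cdot z-c(z))+Cr$ for a constant $C$, so that $\cF(J)\le C+\frac12(1-c(J))$.
\item $\cF(J)$ is the infimum, over continuous $\eta:\Omega\to\cH$, of
\[
I_\eta(J)=\int_\Omega\eta\cdot dJ+\int_\Omega\rho\,a(\eta)\,dz .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every $z\in K$ is the flux of a cell: take a small mass $b$ on a covering pair and unit mass on $(0,z-b(y_+-y_-))$. Thus the concave envelope of the points $(J(\beta),\varphi(\beta))$ is finite on $K$. A concave function agrees with its closure on the interior of its domain \cite[Theorem~7.4]{Ro}.

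(b) By conjugate duality, $\Phi(z)$ is the infimum of $\eta\cdot z+a(\eta)$ over all $\eta\in\R^n$. If $g_\eta(y)<0$ for some $y$, then adding a large mass on the pair $(0,y)$ to a cell shows that $a(\eta)=\infty$. So $a$ is infinite outside the closure of $\cH$, and by convexity the infimum can be taken over $\cH$. The formula for $F(0,z)$ says that $c$ is the supremum of its linear minorants. Finally, for $\eta\in\cH$ we have $\theta((\eta+e)/2)\ge\theta(e)/2$, so Lemma~\ref{lem:cell}(c) gives $F(r,z)\le\frac12(\eta+e)\cdot z+Cr$. Now minimize over $\eta$.

(c) Let $r$ and $J'$ be the densities of $\rho\,dz$ and $J$ with respect to $\nu=\rho\,dz+|J|$ on $\Omega$. By (b), $\cF(J)=\int F(r,J')\,d\nu\le I_\eta(J)$. Take a dense sequence $(\eta_i)$ in $\cH$. By monotone convergence, $\int\min_{i\le k}\{\eta_i\cdot J'+ra(\eta_i)\}\,d\nu$ decreases to $\cF(J)$. This integral is $I_\eta(J)$ for a Borel function $\eta$ with values in $\{\eta_1,\ldots,\eta_k\}$. Such an $\eta$ is the $\nu$-almost everywhere limit of continuous functions with values in the convex hull of these points, and bounded convergence finishes the proof.
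\end{proof}

\subsection{Symmetries}
Since cells of every shape are allowed, $\Phi$ inherits each linear symmetry shared by the cost and the Poisson process. In two cases this is enough to determine it.

\begin{theorem}\label{thm:forms}
Put $\Phi_0=\Phi(e)$. We have $\Phi=-\infty$ outside $K$ in each of the cases below, and for $(\sigma,j)\in K$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $p<\infty$, there is an even convex function $\ell:\R^m\to[0,\infty)$ with $\ell(0)=0$ such that
\[
\Phi(\sigma,j)=\Phi_0+\alpha\log\sigma-\ell\bigl(\sigma^{1/p-1}j\bigr),\qquad\alpha=1-\frac{m}{p(m+1)} .
\]
\item If $p=1$, then $\ell(v)\le\kappa\|v\|$, and $\ell(v)>0$ whenever $\kappa\|v\|>m/(m+1)$.
\item If $p=2$ and the norm is Euclidean, then $\ell(v)=\kappa^2|v|^2$.
\item If $p=\infty$ and the norm is Euclidean, then $\Phi(\sigma,j)=\Phi_0+\frac12\log(\sigma^2-\kappa^2|j|^2)$.
\end{enumerate}
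\end{theorem}

\begin{proof}
Suppose that a linear map $A$ with $|\det A|=1$, a number $b>0$ and a vector $\zeta$ satisfy $b\,c(Az)=c(z)+\zeta\cdot z$ for all $z$. Apply $A$ to all points and multiply all masses by $b$. This is a bijection of cells and of their routings, and it takes a Poisson process to one of the same intensity. It changes $J(\beta)$ to $bAJ(\beta)$ and adds $(\#X/N)\log b-\zeta\cdot J(\beta)$ to $G_N$. Therefore
\begin{equation}\label{eq:symmetry}
\Phi(bAz)=\Phi(z)+\log b-\zeta\cdot z .
\end{equation}

For (a), define $\ell(v)=\Phi_0-\Phi(1,v)$. This is convex, and the map $(s,x)\mapsto(s,-x)$ shows that it is even, so it is nonnegative. Now take $A(s,x)=(r^{-m}s,rx)$, $b=r^{m-pn}$ and $\zeta=0$, with $r^{pn}=\sigma$. Then $bA(\sigma,j)=(1,\sigma^{1/p-1}j)$ and $\log b=-\alpha\log\sigma$, so \eqref{eq:symmetry} gives the formula.

For (c), take $A(s,x)=(s,x+sv)$, $b=1$ and $\zeta=\kappa^2(|v|^2,2v)$, and apply \eqref{eq:symmetry} at $z=e$.

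For (d), $c$ takes only the values $0$ and $\infty$. So we may take $\zeta=0$, any $b>0$, and any $A$ that preserves $K$ and the form $s^2-\kappa^2|x|^2$. Every $(\sigma,j)\in K$ is $bAe$ for such a Lorentz transformation, with $b=(\sigma^2-\kappa^2|j|^2)^{1/2}$.

For (b), superadditivity gives $F(1,(1,v))\ge F(1,e)+F(0,(0,v))$, which is the upper bound. Next let $0<b<1$. Multiplying a routing by $b$ and using $c(R)\ge c(J(\beta))$ gives $\varphi(b\beta)\ge\varphi(\beta)+\log b+(1-b)c(J(\beta))$. Hence the upper semicontinuous concave function $z\mapsto\Phi(bz)-\log b-(1-b)c(z)$ is at least $\Phi$. At $z=(1,v)$, part (a) turns this into
\[
\ell(v)\ge\ell(bv)+\frac mn\log b+(1-b)\kappa\|v\| .
\]
If $\kappa\|v\|>m/n$, the right-hand side is positive for $b$ close to $1$.

Finally, $\Phi=-\infty$ outside the closure of $K$ by Lemma~\ref{lem:convex}(b). On $\partial K$ it equals its limit along the segment from $e$ \cite[Theorem~7.5]{Ro}, which is $-\infty$ by (a) or (d).
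\end{proof}

\noindent Substituting these expressions into \eqref{eq:F} gives the three functionals displayed in the introduction.

\section{The Continuum Limit}\label{sec:limit}
We now compare the optimal value with $\cF$, from above and then from below. The two differ by the constant
\[
S=\frac1n\int_\Omega\rho\log\rho\,dz .
\]

\subsection{Averaging over Cells}
Both comparisons average an inequality for one small cell over all positions of that cell. Given $\eps\in(0,1)$, a \emph{patch system} is a finite family $(\chi_i,r_i,B_i,N_i)$, not depending on $T$, with the following properties. The $\chi_i$ are smooth, nonnegative, and supported within distance $\eps$ of $\Omega$. Their sum $\chi$ is at most $1$, and equals $1$ near $\Omega$. Each $r_i$ is a value of $\rho$ on $\Omega$, with $|\rho-r_i|\le\eps$ on $\Omega\cap\operatorname{supp}\chi_i$. Each $B_i$ is compact and convex of unit volume, and $N_i\ge2$. For an optimal flow put
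\begin{gather*}
\delta_i=\Bigl(\frac{N_i}{r_iT}\Bigr)^{1/n},\qquad X_i(z)=B_i\cap\Bigl\{\frac{z_t-z}{\delta_i}:1\le t\le T\Bigr\},\\
\Lambda_i(z)=\frac1{N_i}\sum_{t:\,z_t\in z+\delta_iB_i}\log\bigl(T^{m/n}r_i^{-1/n}q_t\bigr).
\end{gather*}
We write $\Err$ for any term whose absolute value is bounded, for all optimal flows at once, by a random variable $Z_T$ with $\limsup_T\E Z_T\le C\eps$. Here $C$ must not depend on $\eps$ or on the patch system.

\begin{lemma}\label{lem:average}
\begin{enumerate}[label=(\alph*)]
\item If $f$ is regular, then $\E f(\Pi_N)$ is continuous in $N\ge0$. Also $\E f(X_i(z))$ is bounded uniformly in $z$ and $T$, and for $z\notin\partial\Omega$ it tends to $\E f(\Pi_{N_i\rho(z)/r_i})$.
\item We have
\[
\sum_ir_i\int\chi_i\Lambda_i\,dz=\cL_T(Q)+c(Q)-S+\Err,\qquad
\sum_ir_i\int\chi_i\frac{\#X_i}{N_i}\,dz=1+\Err .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Continuity follows by conditioning on the number of points. The process $X_i(z)$ is a union of $O(T\delta_i)$ independent processes, each with at most one point, which is present with probability $O(\delta_i^m)$. So all moments of $\#X_i(z)$ are bounded. Since $T\delta_i\to\infty$ and $\rho$ is continuous at $z$, the mean measure tends to $N_i\rho(z)/r_i$ times Lebesgue measure on $B_i$. These are the hypotheses of the Poisson limit theorem for null arrays of point processes \cite[Chapter~16]{Ka}. The continuous mapping theorem and uniform integrability give the claim.

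(b) Since $r_i/N_i=1/(T\delta_i^n)$, the weight that the $i$-th integral gives to observation $t$ is $T^{-1}\int_{B_i}\chi_i(z_t-\delta_iy)\,dy=T^{-1}(\chi_i(z_t)+O(\delta_i))$. By Lemma~\ref{lem:dual}(a) each logarithm is $O(\log T)$, and $\delta_i\log T\to0$. Finally, $\sum_i\chi_i\log r_i=\log\rho+O(\eps)$ on $\Omega$, and $(nT)^{-1}\sum_t\log\rho(z_t)\to S$ in mean.
\end{proof}

\subsection{An Upper Bound}
An optimal flow can choose where to enter and leave a cell after seeing the observations inside. The first step of the next proof shows that this gains nothing in the limit.

\begin{proposition}\label{prop:upper}
Let $\eta:\Omega\to\cH$ be continuous and let $\tau>0$. With probability tending to $1$, every optimal flow satisfies $\cL_T(Q)\le S+I_\eta(J_Q)+\tau$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$, and let $B=[-\frac12,\frac12]^n$ and $B'=(1+2\eps)B$. For finite $X\subset B$, a \emph{crossing} is a finite measure $R$ on chains that start and end on $\partial B'$ and have at least one intermediate point, these points being distinct and in $X$. Define $g_\eta(R)$ in the same way as $c(R)$. We claim that for each $\eta_0\in\cH$ there are $N$ and a regular function $H$, with $H(\emptyset)=0$, such that for every $X$ and every crossing
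\begin{equation}\label{eq:crossing}
\frac1N\sum_{z\in X}\log\bigl(N^{m/n}R(z)\bigr)-g_{\eta_0}(R)\le H(X),\qquad \E\bigl(H(\Pi_N)-a(\eta_0)\bigr)^+<2\eps .
\end{equation}

Let $k=\#X\ge1$ and $\theta=\theta(\eta_0)$. Replacing $R$ by its best scalar multiple, we may suppose that $g_{\eta_0}(R)=k/N$. Each chain has length at least $2\eps$, so $R$ has mass at most $k/(2\eps\theta N)$. For $k>2N$ we can therefore take $H(X)=(k/N)\log(k/(\eps\theta))$.

For $k\le2N$ the mass is at most $1/(\eps\theta)$. With $L$ as in the proof of Lemma~\ref{lem:cell}, move each entry point backwards and each exit point forwards, by a vector in $h(Le+[-1,1]^n)$, onto the grid $h\mathbb Z^n$. By subadditivity this increases $g_{\eta_0}(R)$ by at most $\eps/2$ if $h$ is small. The pairs of endpoints now lie in a fixed finite set of pairs of finite cost. By adding direct chains, round the mass of each pair up to a multiple of $h'$, and put a further mass $h'$ on a fixed covering pair. This adds at most $\eps/2$ if $h'$ is small. The result is a routing for a cell in a finite family $\mathcal B$ that depends on neither $N$ nor $X$, and the values $R(z)$ are unchanged. So for $1\le k\le2N$ we can take
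\[
H(X)=\eps+\max_{\beta\in\mathcal B}\bigl\{G_N(\beta;X)-\eta_0\cdot J(\beta)\bigr\}.
\]
By Lemma~\ref{lem:cell}(a), $H$ is regular and $\E(G_N(\beta;\Pi_N)-\varphi(\beta))^+\to0$ for each $\beta$. The cases $k=0$ and $k>2N$ contribute $o(1)$ to the expectation in \eqref{eq:crossing}. This proves the claim for large $N$.

Apply the claim at each $z_0\in\Omega$ with $\eta_0=\eta(z_0)$. By continuity and compactness we obtain a patch system with $B_i=B$, together with values $\eta_i$ of $\eta$ and functions $H_i$, such that for $z\in\Omega\cap\operatorname{supp}\chi_i$
\[
|\eta(z)-\eta_i|\le\eps,\qquad\E\bigl(H_i(\Pi_{N_i\rho(z)/r_i})-a(\eta_i)\bigr)^+\le2\eps .
\]
Let $Q$ be optimal, and let $\nu_i(A)$ be the expected integral of $g_{\eta_i}$ along the part of a path that lies in $A$. This is a nonnegative measure, and its mass on a bounded set is bounded because $c(Q)<1$.

Fix $i$ and $z$. For each excursion of a path into the interior of $z+\delta_iB'$ that visits observations in $z+\delta_iB$, record its entry point, those observations and its exit point. Map them to $B'$, and divide masses by $r_i\delta_i^m$. This gives a crossing for $X_i(z)$ in which $N_i^{m/n}R=T^{m/n}r_i^{-1/n}q_t$ at the image of $z_t$. By \eqref{eq:crossing} and subadditivity,
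\[
r_i\Lambda_i(z)-\delta_i^{-n}\nu_i(z+\delta_iB')\le r_iH_i(X_i(z)).
\]
Multiply by $\chi_i(z)$, integrate, and sum over $i$. The first term is given by Lemma~\ref{lem:average}(b). By Fubini's theorem the term subtracted from it becomes
\[
(1+2\eps)^n\sum_i\int\chi_i\,d\nu_i+o(1)=c(Q)+\int_\Omega\eta\cdot dJ_Q+\Err ,
\]
where we use that $|J_Q|$ gives mass at most $2\eps$ to $\{\chi>0\}\setminus\Omega$. By Lemma~\ref{lem:average}(a) and $H_i(\emptyset)=0$, the right-hand side becomes at most $\int_\Omega\rho\,a(\eta)\,dz+\Err$. Thus $\cL_T(Q)\le S+I_\eta(J_Q)+\Err$. Since $\eps$ is arbitrary, Markov's inequality gives the result.
\end{proof}

\subsection{A Lower Bound}
The natural way to obtain a lower bound is to join routings in neighbouring cells into one flow. We avoid this by testing each routing separately against the potential $u$. After averaging, the boundary terms combine into the integral of $\nabla u$ against a field that is close to being divergence free.

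\begin{proposition}\label{prop:lower}
Let $J\in\cA$ and $\tau>0$. With probability tending to $1$, $\max_Q\cL_T(Q)\ge S+\cF(J)-\tau$.
\end{proposition}

\begin{proof}
We may suppose that $\cF(J)>-\infty$, so that $c(J)<\infty$. We first replace $J$ by a smooth field. Let $f(x)$ be a smooth probability density on $\R^m$ that has compact support and is positive on $\Xi$. For $b,h\in(0,1)$, let $J_h$ be the mollification of $(1-b)J$ at scale $h$, and put $V=J_h+bfe$. This field is smooth, divergence free and compactly supported in $x$. Its time component is a probability density for each $s$. By Jensen's inequality $c(J_h)$ is finite everywhere, with $\int c(J_h)\,dz\le(1-b)c(J)$. In particular $V\in K$ on $\Omega$. As $c(V)\le c(J_h)$,
\[
\cF'(V):=\int_\Omega F(\rho,V)\,dz-\int_{\R^n\setminus\Omega}c(V)\,dz\ \ge\ \int_\Omega\bigl(F(\rho,V)+c(J_h)\bigr)dz-(1-b)c(J).
\]
By superadditivity the last integrand is at least $F(\rho,bfe)$, which is bounded on $\Omega$. Also $J_h\to(1-b)J^\ac$ almost everywhere. Fatou's lemma, the lower semicontinuity of $c$ and the concavity of $F$ give
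\[
\liminf_{h\to0}\cF'(V)\ge(1-b)\cF(J)+b\int_\Omega F(\rho,fe)\,dz .
\]
We can therefore fix $b$ and $h$ with $\cF'(V)\ge\cF(J)-\tau/2$.

Now fix $\eps\in(0,1)$. For each $z_0\in\Omega$, Lemma~\ref{lem:convex}(a) provides a convex combination of cells with flux $V(z_0)/\rho(z_0)$ and value at least $\Phi(V(z_0)/\rho(z_0))-\eps$. For each cell $\beta$ in it, Lemma~\ref{lem:cell}(a) provides an $N$ with $\E|G_N(\beta;\Pi_N)-\varphi(\beta)|<\eps$. Take a partition of unity subordinate to finitely many sufficiently small balls about such points $z_0$, and multiply its members by the weights of the convex combinations. We obtain a patch system and cells $(B_i,\beta_i)$ such that, writing $G_i=G_{N_i}(\beta_i;\cdot)$,
\begin{gather}
\Bigl|\sum_ir_i\chi_iJ(\beta_i)-\chi V\Bigr|\le\eps\ \text{ on }\R^n,\qquad
\sum_ir_i\chi_i\varphi(\beta_i)\ge F(\rho,V)-C\eps\ \text{ on }\Omega,\label{eq:patch}\\
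\E\bigl|G_i(\Pi_{N_i\rho(z)/r_i})-\varphi(\beta_i)\bigr|\le\eps\quad\text{for }z\in\Omega\cap\operatorname{supp}\chi_i .\notag
\end{gather}
Multiplying all the $\chi_i$ by a cutoff supported close to $\Omega$, we can also arrange that $\sum_ir_i|G_i(\emptyset)|\int_{\R^n\setminus\Omega}\chi_i\,dz\le\eps$. Lemma~\ref{lem:average}(a) then gives
\begin{equation}\label{eq:gain}
\sum_ir_i\int\chi_i(z)G_i(X_i(z))\,dz\ge\int_\Omega F(\rho,V)\,dz+\Err .
\end{equation}

Let $Q$ be optimal, with $w$, $\mu$ and $u$ as in Lemma~\ref{lem:dual}. Fix $i$ and $z$. Let $R$ be an optimal routing for $X_i(z)$, and write $R_t$ for its value at the image of $z_t$. Map its chains back by $y\mapsto z+\delta_iy$. For almost every $z$ they satisfy \eqref{eq:potential}, and integrating against $R$ gives
\[
\sum_{t:\,z_t\in z+\delta_iB_i}\frac{w_tR_t}{\delta_i}-c(R)\le\int\frac{u(z+\delta_iy')-u(z+\delta_iy)}{\delta_i}\,d\beta_i=:\Delta_i(z).
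\]
The definitions of $w_t$ and $\delta_i$ give
\[
\frac{N_iw_tR_t}{\delta_i}=\frac{N_i^{m/n}R_t}{T^{m/n}r_i^{-1/n}q_t},
\]
and a positive number is at least $1$ plus its logarithm. Hence
\begin{equation}\label{eq:local}
G_i(X_i(z))+\frac{\#X_i(z)}{N_i}-\Lambda_i(z)\le\Delta_i(z).
\end{equation}

We average this inequality. Moving the difference quotient from $u$ onto the smooth function $\chi_i$, and then using \eqref{eq:patch} and Lemma~\ref{lem:dual}(c),
\[
\sum_ir_i\int\chi_i\Delta_i\,dz=-\sum_ir_i\int u\,J(\beta_i)\cdot\nabla\chi_i\,dz+o(1)=\int\chi V\cdot d\nabla u+\Err .
\]
Let $\zeta(s)\in[0,1]$ be smooth with compact support, equal to $1$ on $[-1,2]$ and nonincreasing for $s\ge2$. Since $V$ is divergence free, $u\le\mu$, and $u=0$ for $s<0$,
\[
\int\zeta V\cdot d\nabla u=-\int u\,\zeta'\,(e\cdot V)\,dz\le\mu .
\]
The function $\zeta-\chi$ takes values in $[0,1]$ and vanishes on $\Omega$. So Lemma~\ref{lem:dual}(c), applied to $(\zeta-\chi)V$, gives $\int\chi V\cdot d\nabla u\le\mu+\int_{\R^n\setminus\Omega}c(V)\,dz$. With \eqref{eq:gain} and Lemma~\ref{lem:average}(b), the average of \eqref{eq:local} now reads
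\[
\cF'(V)+1-\cL_T(Q)-c(Q)+S\le\mu+\Err .
\]
Since $\mu=1-c(Q)$, this says that $\cL_T(Q)\ge S+\cF'(V)+\Err$, and $\eps$ is arbitrary.
\end{proof}

The two bounds combine to give our main result.

\begin{theorem}\label{thm:limit}
Under the assumptions of Section~\ref{sec:model}, for every $p\in[1,\infty]$, every norm and every $\kappa>0$, the set $\cM$ of maximizers of $\cF$ on $\cA$ is nonempty, convex and compact, and
\[
\max_Q\cL_T(Q)\to S+\max_{\cA}\cF\quad\text{in probability as }T\to\infty.
\]
For every open set $U\supset\cM$, with probability tending to $1$ the flux of every optimal flow lies in $U$. If $p=1$, all maximizers have the same density $\sigma^\ac$ on $\Omega$. If $p\in\{2,\infty\}$ and the norm is Euclidean, they have the same densities $\sigma^\ac$ and $j^\ac$ on $\Omega$.
\end{theorem}

\begin{proof}
Each $I_\eta$ is affine, and it is continuous on $\cA$ because $j$ is supported in $\Omega$ and the time marginal of $\sigma$ is fixed. By Lemma~\ref{lem:convex}, $\cF$ is therefore concave and upper semicontinuous, and each of its upper level sets lies in some $\cA_M$. It is finite at $(\bar\rho,0)$, where $\bar\rho=\int_0^1\rho_s\,ds$. This gives the properties of $\cM$. Let $\cF^\star$ be the maximum.

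Fluxes of optimal flows lie in $\cA_1$. For $\tau>0$, the open sets $\{I_\eta<\cF^\star+\tau\}$ cover $\cA_1$. Applying Proposition~\ref{prop:upper} to a finite subcover, and Proposition~\ref{prop:lower} to a maximizer, proves the convergence of the value. Similarly, the compact set $\cA_1\setminus U$ is covered by finitely many sets $\{I_\eta<\cF^\star-2\tau\}$, for some $\tau>0$. By the two propositions, with probability tending to $1$ no optimal flux lies in any of them.

The last statements follow from Theorem~\ref{thm:forms}. For $p=1$, $\Phi$ is a strictly concave function of $\sigma$ plus a concave function of $j$. In the other two cases it is strictly concave on $K$.
\end{proof}

\section{Statistical Consequences}\label{sec:stat}
Theorem~\ref{thm:limit} turns questions about the estimator into questions about $\cM$. We use the formulas of Theorem~\ref{thm:forms} to answer two of them.

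\subsection{Is Maximum Likelihood Consistent?}
Say that a choice of optimal flows, one for each sample, is \emph{consistent} if $\sigma\to\rho\,dz$ weakly on $\Omega$ in probability. This only concerns averages over time, so it is a mild requirement.

\begin{theorem}\label{thm:bias}
Fix $\kappa>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $p\in\{2,\infty\}$, with the Euclidean norm. If $\rho_s$ does not depend on $s$, every choice of optimal flows is consistent. Otherwise none is.
\item Let $p=1$. If some choice is consistent, then $\kappa W_1(\rho_s,\rho_{s'})\le\frac m{m+1}|s-s'|$ for all $s,s'\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\alpha=1$ when $p=\infty$. By Theorem~\ref{thm:forms} and Jensen's inequality,
\[
\cF(J)\le\Phi_0+\alpha\int_\Omega\rho\log(\sigma^\ac/\rho)\,dz\le\Phi_0,
\]
and equality forces $\sigma=\rho\,dz$ on $\Omega$. If $\rho$ is stationary then $(\bar\rho,0)$ attains this bound, and Theorem~\ref{thm:limit} gives consistency.

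Conversely, suppose that some choice is consistent. By Theorem~\ref{thm:limit} and the compactness of $\cM$, some $J\in\cM$ has $\sigma=\rho\,dz$ on $\Omega$. Compare it with $J_b=(1-b)J+b(\bar\rho,0)\in\cA$ for small $b>0$.

For $p\in\{1,2\}$, write $\cF(J)=\Phi_0+\alpha\int\rho\log(\sigma^\ac/\rho)\,dz-P(J)$. Here $P(J)=\int\rho\,\ell(j^\ac/\rho)\,dz+c(J^\sg)$ if $p=1$, and $P(J)=c(J)$ if $p=2$. In both cases $P$ is convex and nonnegative, and vanishes at $(\bar\rho,0)$. Since $\int_\Omega(\bar\rho-\rho)\,dz=0$, the logarithmic term for $J_b$ is $O(b^2)$. Thus $0\ge\cF(J_b)-\cF(J)\ge bP(J)-O(b^2)$, and so $P(J)=0$. For $p=2$ this gives $j=0$, and $\rho$ is stationary. For $p=1$ it gives $j^\sg=0$ and, by Theorem~\ref{thm:forms}(b), $\kappa\|j^\ac\|\le(m/n)\rho$. Testing the continuity equation against Lipschitz functions then gives (b).

For $p=\infty$, finite cost gives $j=\rho v\,dz$ for some $v$, and $\kappa|v|<1$ almost everywhere since $\cF(J)$ is finite. By concavity and monotone convergence,
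\[
\lim_{b\downarrow0}\frac{\cF(J_b)-\cF(J)}b=\int_\Omega\frac{\bar\rho}{1-\kappa^2|v|^2}\,dz-1 .
\]
This is positive unless $v=0$, so again $\rho$ is stationary.
\end{proof}

\noindent For $p=\infty$ this applies even when the true distributions satisfy the speed limit with room to spare. The bias comes from the likelihood itself: a path that makes net progress has less freedom to visit nearby observations.

\subsection{Does the Flow Recover the Motion?}
A continuous velocity field $v$ \emph{transports} $\rho$ if $\frac{d}{ds}\int f\rho_s\,dx=\int\nabla f\cdot v\,\rho_s\,dx$ for every $f\in C^1(\R^m)$. Many fields may do so, and independent observations cannot distinguish between them. At most one is a gradient, and that one has the least kinetic energy \cite[Chapter~8]{AGS}. If $\rho$ and the boundary of $\Xi$ are smooth, such a gradient exists and is found by solving a Neumann problem for each $s$. Our last result shows that the network flow finds this field when $\kappa$ is small.

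\begin{theorem}\label{thm:recovery}
Let $p\in\{2,\infty\}$, with the Euclidean norm, and suppose that $v=\nabla_x\psi$ transports $\rho$, where $\psi\in C^1(\R^n)$. There is a constant $C$, depending only on $\Xi$ and $\psi$, such that for $\kappa\le1/C$ every $(\sigma,j)\in\cM$ satisfies
\[
\sup_{s\in[0,1]}W_1(\sigma_s,\rho_s)\le C\kappa,\qquad|\sigma-\rho|(\Omega)\le C\kappa^{3/2},\qquad|j-\rho v|(\Omega)\le C\kappa^{1/2}.
\]
Hence, for each such $\kappa$ and each continuous $f:\Omega\to\R^m$ with $|f|\le1$, with probability tending to $1$ as $T\to\infty$ every optimal flow, with marginals $\Prob_t$ and flux $(\sigma_Q,j_Q)$, satisfies
\[
\max_{t\le T}W_1(\Prob_t,\rho_{t/T})\le2C\kappa,\qquad\Bigl|\int f\cdot dj_Q-\int_\Omega f\cdot v\,\rho\,dz\Bigr|\le2C\kappa^{1/2}.
\]
\end{theorem}

\begin{proof}
Assume that $\kappa\le1$ and that $\kappa|v|\le\frac12$ on $\Omega$. Integrals in $z$ are over $\Omega$. The pair $(\rho,\rho v)$, continued by $(\rho_0,0)$ and $(\rho_1,0)$, belongs to $\cA$, and we compare a maximizer with it. Put $\KL=\int\rho\log(\rho/\sigma^\ac)\,dz$. Since $b-1-\log b\ge(\sqrt b-1)^2$ and $\sigma(\Omega)=1$,
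\begin{equation}\label{eq:hellinger}
\int\bigl(\sqrt{\sigma^\ac}-\sqrt\rho\bigr)^2dz+\sigma^\sg(\Omega)\le\KL .
\end{equation}
Let $\Omega_I=I\times\Xi$ for an interval $I\subseteq[0,1]$ of length $\tau$. Both $\sigma$ and $\rho$ give it mass $\tau$, so the Cauchy--Schwarz inequality gives $|\sigma-\rho|(\Omega_I)\le2\sqrt{\tau\KL}$. Put $\Gamma=\int v\cdot(\rho v\,dz-dj)$. In each case we find a finite $\cE\ge0$ such that, for all $I$,
\begin{equation}\label{eq:three}
\KL\le C\kappa^2\cE,\qquad|j-\rho v|(\Omega_I)\le\sqrt{\tau\cE}+C\kappa\sqrt\cE,\qquad\cE\le2\Gamma+C\kappa\sqrt\cE+C\kappa^2 .
\end{equation}

For $p=2$, finite cost gives $j=\widehat v\sigma$ for some $\widehat v$. Take $\cE=\alpha\kappa^{-2}\KL+\int|\widehat v-v|^2d\sigma$. The first inequality is immediate, and the second follows from $j-\rho v=(\widehat v-v)\sigma+v(\sigma-\rho)$. Optimality gives $\alpha\kappa^{-2}\KL+\int|\widehat v|^2d\sigma\le\int|v|^2\rho\,dz$. Expanding the square, $\cE\le2\Gamma+\int|v|^2d(\sigma-\rho)$, which gives the third.

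For $p=\infty$, put $\widehat v=j^\ac/\sigma^\ac$ and $\cE=2\kappa^{-2}\KL+\int|\widehat v-v|^2\rho\,dz$. We have $-\log(1-b)\ge b$ on $[0,1)$ and $-\log(1-b)\le b+b^2$ on $[0,\frac14]$. So optimality gives
\begin{equation}\label{eq:compare}
2\kappa^{-2}\KL+\int|\widehat v|^2\rho\,dz\le\int|v|^2\rho\,dz+C\kappa^2 ,
\end{equation}
and in particular $\cE\le C$. The speed limit gives $\kappa|j|\le\sigma$. Also $|\sigma^\ac-\rho|\le2\sqrt\rho\,|\sqrt{\sigma^\ac}-\sqrt\rho|+(\sqrt{\sigma^\ac}-\sqrt\rho)^2$. Using \eqref{eq:hellinger} and \eqref{eq:compare},
\[
|j-\rho\widehat v|(\Omega)\le\int|\sigma^\ac-\rho|\,|\widehat v|\,dz+\frac{\sigma^\sg(\Omega)}\kappa\le C\sqrt{\KL}+\frac{\KL}\kappa\le C\kappa\sqrt\cE .
\]
This gives the second inequality in \eqref{eq:three}. It also gives the third, since \eqref{eq:compare} says that $\cE\le2\int v\cdot(v-\widehat v)\rho\,dz+C\kappa^2$.

In both cases $j$ gives no mass to any single time, so $s\mapsto\sigma_s$ is continuous. The pair $(\sigma-\rho,j-\rho v)$ satisfies the continuity equation. Testing against Lipschitz functions gives $W_1(\sigma_s,\rho_s)\le W_1(\sigma_{s'},\rho_{s'})+|j-\rho v|(\Omega_I)$ for $s,s'\in I$. Average over $s'$ in an interval of length $\tau=\kappa$ containing $s$. By \eqref{eq:three},
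\begin{equation}\label{eq:uniform}
W_1(\sigma_s,\rho_s)\le\frac C\kappa|\sigma-\rho|(\Omega_I)+|j-\rho v|(\Omega_I)\le C\sqrt{\kappa\cE}.
\end{equation}
Now we use the fact that $v$ is a gradient. Testing the continuity equation against $\psi$,
\[
\Gamma=\int\partial_s\psi\,d(\sigma-\rho)-\Bigl[\int_\Xi\psi(s,\cdot)\,d(\sigma_s-\rho_s)\Bigr]_{s=0}^{s=1}\le C\sqrt{\kappa\cE}.
\]
Hence $\cE\le C\sqrt{\kappa\cE}+C\kappa^2$, and so $\cE\le C\kappa$. The three bounds follow from \eqref{eq:three} and \eqref{eq:uniform}.

For $J\in\cA_1$ the Cauchy--Schwarz inequality gives $W_1(\sigma_s,\sigma_{s'})\le\kappa^{-1}|s-s'|^{1/2}$. So weak convergence in $\cA_1$ implies convergence of $\sigma_s$ uniformly in $s$. The set of $J\in\cA_1$ for which $\sup_sW_1(\sigma_s,\rho_s)\ge2C\kappa$ or $|\int f\cdot d(j-\rho v)|\ge2C\kappa^{1/2}$ is therefore closed. It is disjoint from $\cM$, and Theorem~\ref{thm:limit} applies to its complement.
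\end{proof}

\noindent By a diagonal argument, if $\lambda/T\to0$ sufficiently slowly (at a rate that may depend on $\rho$), the estimated distributions converge uniformly over the periods and the flux converges weakly to $\rho v$, both in probability.

\section{Discussion}\label{sec:discussion}
At the scale of the drift, the point-mass likelihood behaves like an ordinary likelihood with two changes. Each observation counts for a fraction $1-m/(p(m+1))$ of an observation, and the penalty on motion is replaced by an effective one. The second and infinite orders have the same network structure as the original WPF method, and with Euclidean distances their effective penalties are known exactly. In these cases the arc flows, which enter \cite{AK} as a means of computing the terminal distribution, are themselves an estimate of the dynamics.

The explicit limits also suggest a link with exponential smoothing, which we state as a formal calculation only. Take $p=\infty$ and linearise about a stationary density $\bar\rho$. Let $f(s)$ and $g(s)$ be the true and estimated coefficients of a Neumann eigenfunction of $-\bar\rho^{-1}\operatorname{div}(\bar\rho\nabla\,\cdot\,)$ with eigenvalue $\omega^2$. Then $g-(\kappa/\omega)^2g''=f$, with $g'=0$ at both ends. Apart from a reflection at the start of the record, the terminal estimate applies exponential smoothing to this mode at rate $\omega/\lambda$ per period. So fine features are forgotten quickly and coarse features slowly, which a single weight on each period cannot achieve.

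Several questions are left open. We have no rate of convergence in $T$, and we have not shown that maximizers have no singular part, although in the setting of Theorem~\ref{thm:recovery} its mass on $\Omega$ is $O(\kappa^3)$. Our results concern the flux, and not the individual paths in a decomposition of the flow. Finally, for $p=1$ we do not know whether $\ell$ vanishes only at the origin. If it does, the proof of Theorem~\ref{thm:bias} shows that for fixed $\kappa$ the original WPF method is also inconsistent for every nonstationary $\rho$.

\end{document}
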